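# Inversion doubles the worst-case $\mathcal H$-matrix rank for polyharmonic splines in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inverse of the interpolation matrix for planar polyharmonic splines of order $k\ge2$. Consider the block that couples the points in two disjoint closed Jordan regions whose complement has conformal modulus $T$. Errors are measured relative to the energy norms defined by the two diagonal blocks. We prove that the smallest rank which guarantees accuracy $\varepsilon$ for all unisolvent point sets is $(4k/T+o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$. This is twice the rank needed when there are no points outside the two regions. As a consequence, we obtain $\mathcal H$-matrix approximations of the inverse that converge geometrically in the block rank, at an explicit rate.

## 1. Introduction

Thin-plate splines and their higher-order relatives are a standard means of interpolating scattered data in the plane [Wen05]. Their system matrices are dense, but blocks that belong to separated clusters have small numerical rank. This is the basis of multipole methods [BN92, GO26] and of $\mathcal H$-matrix methods [Hac15, ILW17]. For a block of the system matrix, the rank can be read off from the kernel. For analytic kernels, for instance, rational approximation gives geometric convergence at a rate determined by a conformal modulus [BT17, Web25].

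Direct solvers and preconditioners need the same information for the inverse. A block of the inverse depends on all interpolation points, including those outside its two clusters. Building on the Caccioppoli technique of [BH03], Angleitner, Faustmann and Melenk [AFM21] proved that the inverse can be approximated by $\mathcal H$-matrices of block rank $r$. In the plane, their error bound is $\exp(-\sigma r^{1/3})$ times a factor that grows algebraically with the number of points. For Green's functions of elliptic problems, Ma [Ma23] improved the corresponding exponent from $1/3$ to $1/2$. A thin-plate spline experiment in [AFM21, Section 4] suggests the faster decay $\exp(-\sigma r)$.

We ask for the exact value of this $\sigma$. In particular, can the points between two clusters make a block of the inverse harder to compress than the corresponding block of the system matrix? One might expect such points only to shield the clusters from each other. Our main result, Theorem 2.5, shows otherwise. For planar polyharmonic splines of order $k$, with errors measured in the energy norm, the rate is $T/(2k)$ without such points and exactly $T/(4k)$ in the worst case. Here $T$ is the modulus of the ring between the two cluster regions. The first rate is essentially classical. To our knowledge, both bounds for the second are new.

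The upper bound conjugates the system matrix by a weight, as in [CT73]. Our weights are powers of a rational function, the tool used for kernel matrices in [BT17, Web25]. The factorization $\Delta^k=4^k\partial^k\bar\partial^k$ shows that the conjugated matrix is a contraction up to a perturbation of controlled rank. A determinant identity transfers this information to the inverse. As in Parfenov's work on rational approximation [Par88], the outcome is a bound for products of singular values. For the lower bound we build channels out of interpolation points and exchange slowly and rapidly decaying modes halfway along each channel. The idea of averaging decay rates by such an exchange comes from the theory of Lyapunov exponents [Boc02].

Section 2 introduces the setting and states the results. Section 3 contains the proofs, with the upper bounds in Sections 3.1–3.3 and the lower bounds in Sections 3.4–3.8. Section 4 gives two examples.

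Regarding notation, we identify $(x,y)\in\mathbb R^2$ with $z=x+iy$ and write $\partial,\bar\partial$ for the Wirtinger derivatives. Matrices are boldface and are indexed by the interpolation points. The singular values of an operator are $\sigma_1\ge\sigma_2\ge\dots$, and $\Pi_U$ is the orthogonal projection onto $U$. Constants $c,C>0$ never depend on the point set. In Sections 3.2–3.4 all spaces are complexified, which does not change singular values.

## 2. Main results

### 2.1. The interpolation problem

**Definition 2.1.** Let $k\ge2$ be an integer. The *native space* $V$ consists of the functions on $\mathbb R^2$ whose derivatives of order $k$ lie in $L^2$. We set
$$a(u,v):=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\int D^\alpha u\,\overline{D^\alpha v},\qquad |u|_a:=a(u,u)^{1/2}.$$
Let $P$ be the space of polynomials in $x,y$ of degree less than $k$, and let $m:=\dim P$. A finite set $X\subset\mathbb C$ is *unisolvent* if no nonzero element of $P$ vanishes on it.

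For unisolvent $X$ and $f\in\mathbb R^X$, the *spline* $u_f$ minimizes $|u|_a$ subject to $u|_X=f$. Let $\varphi(z)=c_k|z|^{2k-2}\ln|z|$ be the fundamental solution of $(-\Delta)^k$. Put $\mathbf A:=(\varphi(z-\zeta))_{z,\zeta\in X}$, and let the rows of $\mathbf B$ contain the values on $X$ of a basis of $P$. We write
$$\begin{pmatrix}\mathbf A&\mathbf B^T\\ \mathbf B&\mathbf 0\end{pmatrix}^{-1}=\begin{pmatrix}\mathbf S&*\\ *&*\end{pmatrix},$$
so that $\mathbf S$ is the matrix called $\mathbf S_{11}$ in [AFM21]. It is standard [Wen05] that
$$u_f-\sum_{\zeta\in X}(\mathbf Sf)_\zeta\,\varphi(\cdot-\zeta)\in P,\qquad g^T\mathbf Sf=a(u_f,u_g).\tag{2.1}$$

### 2.2. Blocks and condensers

**Definition 2.2.** For disjoint $I,J\subseteq X$, let $\rho_r(X;I,J)$ be the $r$-th singular value of
$$(\mathbf S|_{I\times I})^{-1/2}\;\mathbf S|_{I\times J}\;(\mathbf S|_{J\times J})^{-1/2}.$$
We use pseudo-inverses if necessary and continue the sequence by zeros.

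By (2.1), these numbers are the cosines of the principal angles in $V/P$ between the splines with data supported in $I$ and those with data supported in $J$. Hence they are at most $1$ and increase with $I$ and $J$. Moreover, $\rho_{r+1}(X;I,J)$ is the least $\varepsilon$ for which some matrix $\mathbf M$ of rank at most $r$ satisfies
$$|f^T(\mathbf S|_{I\times J}-\mathbf M)g|\le\varepsilon\,|u_f|_a|u_g|_a\qquad\text{for all }f\in\mathbb R^I,\ g\in\mathbb R^J.\tag{2.2}$$
Here $f$ and $g$ are extended by zero.

**Definition 2.3.** A *condenser* is a pair of disjoint sets $E,F\subset\mathbb C$, each the closure of a bounded Jordan domain. Its *modulus* $T>0$ is the number for which there is a conformal map $\Phi$ of $\widehat{\mathbb C}\setminus(E\cup F)$ onto $\{1<|w|<e^T\}$. We let $\partial E$ correspond to the unit circle. We set
$$\rho_r(X):=\rho_r(X;X\cap E,X\cap F),\qquad \rho_r^{\rm all}:=\sup_X\rho_r(X),\qquad \rho_r^{\rm empty}:=\sup_{X\subseteq E\cup F}\rho_r(X),$$
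where the suprema run over finite unisolvent sets.

### 2.3. The main results

**Theorem 2.4.** Let $(E,F)$ be a condenser of modulus $T$, and let $\sigma<T/(4k)$. There is a constant $C=C(k,E,F,\sigma)$ such that, for every finite unisolvent $X\subset\mathbb C$ and every $r\in\mathbb N$,
$$\rho_r(X)\le\big(\rho_1(X)\cdots\rho_r(X)\big)^{1/r}\le Ce^{-\sigma r}.$$

The first inequality looks wasteful, but it loses nothing in the exponent.

**Theorem 2.5.** For every $k\ge2$ and every condenser of modulus $T$,
$$\lim_{r\to\infty}\frac{\ln\rho_r^{\rm all}}r=-\frac T{4k},\qquad\qquad\lim_{r\to\infty}\frac{\ln\rho_r^{\rm empty}}r=-\frac T{2k}.$$
The first limit is unchanged if $X$ is restricted to subsets of the grids $2^{-j}\mathbb Z^2$, $j\in\mathbb N$.

Thus the ranks needed for (2.2) are asymptotic to $(4k/T)\ln(1/\varepsilon)$ and $(2k/T)\ln(1/\varepsilon)$, respectively. By Lemma 3.1 below, the second value also describes the analogously scaled blocks of $\mathbf A$, after the usual correction of bounded rank that makes the kernel positive definite. In this sense, inversion doubles the rank.

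Now let $\mathbb P$ be a partition of $X\times X$ into blocks, some of which are called admissible. Let $\mathcal H(\mathbb P,r)$ be the set of matrices whose admissible blocks have rank at most $r$. Let $C_{\mathbb P}$ satisfy $\|\mathbf M\|_2\le C_{\mathbb P}\max_{(I,J)\in\mathbb P}\|\mathbf M|_{I\times J}\|_2$ for all $\mathbf M$. For the partitions of [AFM21], one has $C_{\mathbb P}\le C\ln\#X$.

**Corollary 2.6.** Fix finitely many condensers of modulus at least $T$, and let $\sigma<T/(4k)$. Suppose that the two clusters of each admissible block lie in the two sets of a similar copy of one of these condensers. Then for every $r$ there is $\mathbf M\in\mathcal H(\mathbb P,r)$ with
$$\|\mathbf S-\mathbf M\|_2\le C\,C_{\mathbb P}\,e^{-\sigma r}\,\|\mathbf S\|_2 .$$
The constant $C$ depends only on $k$, $\sigma$ and the condensers.

## 3. Proof of main results

We use two classical facts about condensers.

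**(F1)** There are polynomials $q_n,\tilde q_n$ of degree $n$, with zeros in $E$ and $F$ respectively, such that $n^{-1}\ln|q_n/\tilde q_n|\to\ln|\Phi|$ locally uniformly outside $E\cup F$. See [Wal69, Ch. VIII] and [ST97, Ch. VIII].

**(F2)** For every $\delta>0$ there is a condenser $(E_1,F_1)$ with $E_1\subset\operatorname{int}E$, $F_1\subset\operatorname{int}F$ and modulus $T_1<T+\delta$. This is the continuity of the modulus [LV73, Ch. I].

### 3.1. Angles between subspaces

For closed subspaces $U,U'$ of a Hilbert space, put
$$\cos_r(U,U'):=\sigma_r(\Pi_{U'}\Pi_U)=\sup_{U_0\subseteq U,\ \dim U_0=r}\ \min_{0\ne u\in U_0}\frac{\|\Pi_{U'}u\|}{\|u\|}.$$
This quantity is monotone in both arguments. It is continuous along increasing sequences of subspaces with dense union.

If $W$ is a reproducing kernel Hilbert space and $M$ is a set, let $W[M]$ be the closed span of the kernel functions at the points of $M$. Equivalently, $W[M]$ is the orthogonal complement of the functions that vanish on $M$.

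Fix a unisolvent set $\Xi$ of $m$ dyadic points outside $E\cup F$. For $Y\supseteq\Xi$, the space $V_Y:=\{u\in V:u|_Y=0\}$ is a reproducing kernel Hilbert space with inner product $a$. For $\chi\in C_0^\infty$ and $h$ smooth near $\operatorname{supp}\chi$, Leibniz' rule and Poincaré's inequality give
$$|\chi hu|_a\le C(\chi,\Xi)\,\|h\|_{C^k(\operatorname{supp}\chi)}|u|_a\qquad(u\in V_\Xi).\tag{3.1}$$

**Lemma 3.1.**

1. For unisolvent $X$, we have $\rho_{r+2m}(X)\le\rho_r(X\cup\Xi)$ and $\rho_{r+2m}(X\cup\Xi)\le\rho_r(X)$.
2. If $X$ is the disjoint union of $I$, $J$ and $Y\supseteq\Xi$, then $\rho_r(X;I,J)=\cos_r(V_Y[I],V_Y[J])$.

*Proof.* (1) Consider the splines with data supported in $X\cap E$, once for $X$ and once for $X\cup\Xi$. Those of the first kind that vanish on $\Xi\setminus X$ are exactly those of the second kind whose coefficients vanish on $\Xi\setminus X$. So the two spaces share a subspace of codimension at most $m$ in each. The same holds for $F$, and the claim follows by interlacing.

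(2) The restriction of $\mathbf S$ to $I\cup J$ gives the minimal energy in $V_Y$ for prescribed values on $I\cup J$. It is therefore the inverse of the Gram matrix of the kernel functions of $V_Y$. In suitable bases of $\mathbb R^I$ and $\mathbb R^J$, this Gram matrix is a direct sum of ones and of blocks $\left(\begin{smallmatrix}1&\rho\\ \rho&1\end{smallmatrix}\right)$, where $\rho$ runs through the cosines. The inverse of such a block is a multiple of $\left(\begin{smallmatrix}1&-\rho\\ -\rho&1\end{smallmatrix}\right)$. ∎

### 3.2. Reduction to two collars

Fix $0<T'<T$. There are a rational function $R$ of some degree $\nu$ and a number $\Theta$ such that
$$|R|<1\text{ on }E,\qquad |R|>e^\Theta\text{ on }F,\qquad R(\infty)=\infty,\qquad\Theta-8>T'\nu.\tag{3.2}$$
Indeed, by (F1) and the maximum principle, a constant multiple of $(z-z_0)q_n/\tilde q_n$ will do, where $z_0\in E$ and $n$ is large. Define
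$$M_-:=\{|R|\le1\},\quad K_-:=\{e^{-1}\le|R|\le1\},\quad M_+:=\{|R|\ge e^\Theta\},\quad K_+:=\{e^\Theta\le|R|\le e^{\Theta+1}\}.$$
The next lemma lets us keep the interpolation points away from the zeros and poles of $R$.

**Lemma 3.2.** For $Y\supseteq\Xi$, we have $\cos_r(V_Y[M_-],V_Y[M_+])=\cos_r(V_Y[K_-],V_Y[K_+])$.

*Proof.* Write $\Pi_M$ for the projection onto $V_Y[M]$. Let $v\in V_Y[M_+]$ and $v_1:=\Pi_{M_-}v$, so that $v-v_1$ vanishes on $M_-$.

Let $u\in V_Y$ vanish on $K_-$. By (3.1), $u=u'+u''$ with $u',u''\in V_Y$, where $u'$ is supported in $\{|R|\le e^{-1}\}$ and $u''$ vanishes on $M_-$. Then $a(v_1,u'')=0$. Since $a$ is local and $u'$ vanishes on $M_+$, also $a(v_1,u')=a(v,u')=0$. Hence $v_1\in V_Y[K_-]$, that is, $\Pi_{M_-}\Pi_{M_+}=\Pi_{K_-}\Pi_{M_+}$.

Exchanging the two sides and taking adjoints gives $\Pi_{M_-}\Pi_{M_+}=\Pi_{M_-}\Pi_{K_+}$. Together these identities yield $\Pi_{M_-}\Pi_{M_+}=\Pi_{K_-}\Pi_{K_+}$. ∎

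### 3.3. Conjugation by a rational function

In this subsection, $X$ is the disjoint union of finite sets $I\subset K_-$, $J\subset K_+$ and $Y$, where $\Xi\subseteq Y\subset\Xi\cup\{1<|R|<e^\Theta\}$.

Put $X':=X\setminus\Xi$, and let $\mathbf G$ be the matrix of the reproducing kernel of $V_\Xi$ on $X'$. Then $\mathbf G^{-1}=\mathbf S|_{X'\times X'}$. We equip $\mathbb C^{X'}$ with $\langle c,c'\rangle:=c'^H\mathbf Gc$. The corresponding norm $\|c\|$ is that of the measure $\sum c_\zeta\delta_\zeta$ as a functional on $V_\Xi$. Let $\mathbf D$ be multiplication by $R$, and set
$$\mathbf T_n:=(\mathbf D^{-n})^*\mathbf D^n .$$
Adjoints, norms and singular values refer to $\langle\cdot,\cdot\rangle$.

**Lemma 3.3.** We have $\sigma_i(\mathbf T_n)\le1$ for $i>2k\nu n+4m$.

*Proof.* Define
$$w_c(z):=\frac1{\pi(k-1)!}\sum_{\zeta\in X'}c_\zeta\,\frac{(\bar z-\bar\zeta)^{k-1}}{z-\zeta},\qquad\text{so that}\qquad\bar\partial^kw_c=\sum_\zeta c_\zeta\delta_\zeta .$$
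This function is locally bounded, and it is $O(|z|^{-2})$ at infinity if $c$ annihilates $P$. If both $c$ and $c'$ annihilate $P$, then Plancherel's theorem gives, with $\hat c(\xi):=\sum c_\zeta e^{-i\zeta\cdot\xi}$,
$$\langle c,c'\rangle=\frac1{(2\pi)^2}\int\frac{\hat c\,\overline{\hat c'}}{|\xi|^{2k}}\,d\xi=4^{-k}\int w_c\,\overline{w_{c'}}.\tag{3.3}$$

Write $Q:=R^n=p/q$ in lowest terms. The quotient $(Q(\zeta)-Q(z))/(z-\zeta)$ equals a polynomial of degree less than $\nu n$ in $\zeta$, divided by $q(z)q(\zeta)$. Therefore $w_{Qc}=Qw_c$ whenever $c$ annihilates the $k\nu n$ functions $\bar\zeta^j\zeta^l/q(\zeta)$ with $j<k$ and $l<\nu n$. Requiring also that $c$ and $Qc$ annihilate $P$, we obtain a subspace of codimension at most $k\nu n+2m$.

Define a second subspace in the same way with $1/Q$. For $c$ in the first subspace and $c'$ in the second, (3.3) yields
$$|\langle\mathbf T_nc,c'\rangle|=|\langle Qc,Q^{-1}c'\rangle|=4^{-k}\Big|\int\frac Q{\overline Q}\,w_c\,\overline{w_{c'}}\Big|\le\|c\|\,\|c'\|.$$
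So $\mathbf T_n$ differs from a contraction by an operator of rank at most $2k\nu n+4m$. ∎

**Lemma 3.4.** For $n\ge1$, we have $\sum_i\ln^+\sigma_i(\mathbf T_n^{-1})\le k\nu(\Theta+4)n^2+Cn$.

*Proof.* Choose a cut-off function that equals $1$ on $\{-1\le\ln|R|\le\Theta+1\}$ and is supported in the bounded set $\{-\frac32<\ln|R|<\Theta+\frac32\}$. By (3.1) and duality,
$$\|\mathbf D^j\|\le Ce^{j(\Theta+2)},\qquad\|\mathbf D^{-j}\|\le Ce^{2j}\qquad(j\ge0).$$
For $0\le j\le n$ we have $\mathbf T_n=(\mathbf D^{-j})^*\mathbf T_{n-j}\mathbf D^j$. Lemma 3.3 gives
$$\sigma_i(\mathbf T_n)\le Ce^{j(\Theta+4)}\qquad\text{for }i>2k\nu(n-j)+4m .$$
The first $4m$ singular values are at most $Ce^{n(\Theta+4)}$. Summing in groups of $2k\nu$, we obtain
$$\sum_i\ln^+\sigma_i(\mathbf T_n)\le2k\nu\sum_{j=1}^nj(\Theta+4)+Cn .$$
Finally, $|\det\mathbf T_n|=1$, so the left-hand side equals $\sum_i\ln^+\sigma_i(\mathbf T_n^{-1})$. ∎

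**Lemma 3.5.** Write $\rho_i=\rho_i(X;I,J)$. Then
$$\sum_{i\le r}\ln\rho_i\le-\frac{T'}{4k}r^2+Cr.$$
If $Y=\Xi$, then also $\rho_r\le Ce^{-T'r/(2k)}$.

*Proof.* Let $\chi_\pm$ equal $1$ on $K_\pm$ and be supported where $\ln|R|$ is within $\frac12$ of its range on $K_\pm$. By (3.1), multiplication by $\chi_-R^n$ has norm at most $Ce^n$ on $V_\Xi$. Multiplication by $\chi_+R^{-n}$ has norm at most $Ce^{-n(\Theta-1)}$. The same bounds hold with $\overline R$ in place of $R$.

Let $f$ and $g$ be supported in $I$ and $J$, respectively. Put $c:=\mathbf G^{-1}\overline{\mathbf D}^{-n}g$ and $c':=\mathbf G^{-1}\overline{\mathbf D}^{n}f$. Since $\mathbf T_n^{-1}=\mathbf D^{-n}\mathbf G^{-1}\overline{\mathbf D}^n\mathbf G$, we have
$$f^H\mathbf Sg=\langle\mathbf T_n^{-1}c,c'\rangle .$$
The number $\|c'\|$ is the least norm of an interpolant of $\overline{\mathbf D}^nf$ in $V_\Xi$, and $\chi_-\overline R^nu_f$ is such an interpolant. Hence $\|c'\|\le Ce^n|u_f|_a$. Likewise $\|c\|\le Ce^{-n(\Theta-1)}|u_g|_a$. It follows that
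$$\rho_i\le Ce^{-n(\Theta-2)}\sigma_i(\mathbf T_n^{-1}).$$
With $n:=\lceil r/(2k\nu)\rceil$, Lemma 3.4 gives
$$\sum_{i\le r}\ln\rho_i\le-rn(\Theta-2)+k\nu(\Theta+4)n^2+Cr\le-\frac{\Theta-8}{4k\nu}r^2+Cr .$$
By (3.2), this proves the first claim.

If $Y=\Xi$, then by Lemma 3.1(2) the $\rho_i$ are the cosines between $\mathbb C^I$ and $\mathbb C^J$ for $\langle\cdot,\cdot\rangle$. For $c\in\mathbb C^J$ and $c'\in\mathbb C^I$, write $\langle c,c'\rangle=\langle\mathbf T_n\mathbf D^{-n}c,\mathbf D^nc'\rangle$. The same multiplier bounds give $\rho_i\le Ce^{-n(\Theta-2)}\sigma_i(\mathbf T_n)$. Now apply Lemma 3.3 and (3.2). ∎

### 3.4. The lower bound for an empty gap

**Lemma 3.6.** We have $\liminf_{r\to\infty}r^{-1}\ln\rho_r^{\rm empty}\ge-T/(2k)$.

*Proof.* Take $(E_1,F_1)$ from (F2) and apply (F1) to it. Choose level curves $\Gamma_E\subset\operatorname{int}E$ and $\Gamma_F\subset\operatorname{int}F$ of its conformal map, surrounding $E_1$ and $F_1$.

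Let $\mathcal F_n$ consist of the functions $f=p/q_n$ with $\deg p\le n-k$ that vanish to order $k$ at a fixed point of $\Gamma_F$. The maximum principle for $p/\tilde q_n$ outside $\Gamma_F$ shows that, for large $n$,
$$\max_{\Gamma_E}|f|\le e^{nT_1}\max_{\Gamma_F}|f|\qquad(f\in\mathcal F_n).\tag{3.4}$$
Consider the functions
$$u=\sum_{j<k}\big(\bar z^jf_j+z^j\overline{g_j}\big),\qquad f_j,g_j\in\mathcal F_n,\qquad u|_\Xi=0 .$$
They are polyharmonic outside $E_1$, and $D^\alpha u=O(|z|^{-1-|\alpha|})$.

Let $\chi$ be smooth and vanish near the closed region bounded by $\Gamma_E$, with $1-\chi\in C_0^\infty(\operatorname{int}E)$. Since $\Delta^k(\chi u)$ is supported in $E$, integration by parts shows that $\chi u\in V_\Xi[E]$. Cauchy's estimates give
$$|\chi u|_a\le C\max_j\max_{\Gamma_E}(|f_j|+|g_j|).$$

Next, $\partial^ku=\sum_j\bar z^jf_j^{(k)}$. Applying $\bar\partial^l$ for $l<k$ gives a triangular system for the $f_j^{(k)}$. Interior estimates for polyharmonic functions and integration along $\Gamma_F$ therefore bound $f_j$ on $\Gamma_F$ by $C\|u\|_{L^\infty(F)}$. The same holds for $g_j$.

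The projection $v$ of $\chi u$ onto $V_\Xi[F]$ agrees with $u$ on $F$, so $\|u\|_{L^\infty(F)}\le C|v|_a$. With (3.4) we get $|\chi u|_a\le Ce^{nT_1}|v|_a$. These estimates also show that $u$ determines the $f_j$ and $g_j$. Thus
$$\cos_r(V_\Xi[E],V_\Xi[F])\ge ce^{-nT_1}\qquad\text{for }r=2k(n-2k)-m.$$
Exhaust $E$ and $F$ by finite sets, apply Lemma 3.1, and let $T_1\to T$. ∎

### 3.5. Walls made of interpolation points

For an open set $\Omega$ and a finite set $Z\subset\Omega$, let $H_0^k(\Omega;Z):=\{u\in H_0^k(\Omega):u|_Z=0\}$. Functions in this space are extended by zero.

**Lemma 3.7.** Let $\Omega\subset\mathbb C\setminus\Xi$ be bounded and open, and let $W:=H_0^k(\Omega;Z)$ carry the inner product $a$. Then $\cos_r(W[E],W[F])\le\sup_X\rho_r(X)$, where $X$ runs over the finite sets of dyadic points that contain $\Xi$.

*Proof.* It suffices to bound $\cos_r(W[I],W[J])$ for finite sets $I\subset E\cap\Omega\setminus Z$ and $J\subset F\cap\Omega\setminus Z$. Let $G_\Omega$ be the reproducing kernel of $H_0^k(\Omega)$. The cosine is a continuous function of the positive definite matrix of $G_\Omega$ on $I\cup J\cup Z$. Since $G_\Omega$ is continuous, we may assume that these points are dyadic.

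Take an open box $B\supset\overline\Omega\cup\Xi$ and put $N_\varepsilon:=\{z\in B:\operatorname{dist}(z,\mathbb C\setminus\Omega)<\varepsilon\}$. The space $V_{N_\varepsilon}$ is the orthogonal sum of $V_B$ and the functions supported in $\Omega\setminus N_\varepsilon$. As $\varepsilon\to0$, the latter increase to a dense subspace of $H_0^k(\Omega)$. Also, $V_{N_\varepsilon}$ is the decreasing intersection of the spaces $V_{Y_j}$ with $Y_j:=N_\varepsilon\cap2^{-j}\mathbb Z^2$.

Reproducing kernels converge pointwise under both monotone limits. So for suitable $\varepsilon$ and $j$, the kernel of $V_{Y_j}$ is arbitrarily close to $G_\Omega$ on $I\cup J\cup Z$. Apply Lemma 3.1(2) with $Y=Y_j\cup Z$, and use $\rho_r(X;I,J)\le\rho_r(X)$. ∎

### 3.6. The modes of a clamped strip

Let $\Sigma^+:=\mathbb R\times(0,1)$. For a function with zero Dirichlet data on the real axis, write $\gamma u(x):=\lim_{y\to0}u(x,y)/y^k$. The limit is taken from the side on which $u$ lives.

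Let $\Lambda$ be the set of all $\lambda\in\mathbb C$ such that $e^{\lambda x}f(y)$ is polyharmonic for some nonzero $f\in H_0^k(0,1)$. This set is closed under conjugation. For $k=2$ it consists of the Papkovich–Fadle exponents.

We use two standard facts [Kon67]. Each vertical strip of finite width contains finitely many points of $\Lambda$. If no point of $\Lambda$ has real part $\beta$, then
$$(-\Delta)^k:e^{\beta x}H_0^k(\Sigma^+)\to e^{\beta x}H^{-k}(\Sigma^+)\quad\text{is an isomorphism}.\tag{3.5}$$
Both follow by Fourier transformation in $x$, since the transformed problem is Fredholm, and is coercive for large frequencies.

Let $\lambda_1,\lambda_2,\dots$ be the distinct points of $\Lambda$ with positive real part, ordered by increasing real part.

**Lemma 3.8.**

1. For each $\lambda\in\Lambda$ one can choose $f$ with $f^{(k)}(0)\ne0$.
2. We have $\operatorname{Re}\lambda_j\le\pi j/k+C$.

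*Proof.* Put $s:=2i\lambda$. The equation for $f$ is $(\partial_y-i\lambda)^k(\partial_y+i\lambda)^kf=0$. It says that $(e^{i\lambda y}f)^{(k)}=p(y)e^{sy}$ for a polynomial $p$ of degree less than $k$. The boundary conditions can be met if and only if
$$\int_0^1p\,q\,e^{sy}\,dy=0\qquad\text{for all polynomials }q\text{ of degree less than }k.\tag{3.6}$$
In that case $f^{(k)}(0)=p(0)$.

(1) Let $p\ne0$ be a solution of least degree. Taking $q=2p'+sp$ gives $p(1)^2e^s=p(0)^2$. If $p(0)=0$, then also $p(1)=0$, and integration by parts shows that $p'\ne0$ solves (3.6). This contradicts minimality.

(2) The determinant of (3.6) is a Hankel determinant of the type studied in [CDHI22]. By Heine's formula it equals
$$\mathcal D(s)=\frac1{k!}\int_{[0,1]^k}\prod_{i<l}(y_i-y_l)^2\,e^{s(y_1+\dots+y_k)}\,dy .$$
For $s>0$, write $\int_0^1=\int_{-\infty}^1-\int_{-\infty}^0$ in each variable and substitute $y=1-t/s$ or $y=-t/s$. Grouping the terms by the number $j$ of variables of the first kind gives
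$$\mathcal D(s)=\sum_{j=0}^ke^{js}s^{-j^2-(k-j)^2}p_j(1/s)$$
with polynomials $p_j$. Up to sign, $p_j(0)$ is the integral of a function that is positive almost everywhere, so $p_j(0)\ne0$. By analyticity the identity holds for all $s\ne0$.

Fix $j<k$ and put $d_j:=2(k-1-2j)$. The ratio of term $j+1$ to term $j$ is $e^ss^{d_j}p_{j+1}/p_j$. Substitute $s=2\pi iN-d_j\ln(2\pi N)+w$ and let the integer $N$ tend to infinity. Since $d_j$ is strictly decreasing in $j$, all other terms are of smaller order than these two. Thus $\mathcal D$ divided by term $j$ converges, locally uniformly in $w$, to $1+c_je^w$ with $c_j\ne0$.

By Hurwitz' theorem, $\Lambda$ contains points
$$\pi N+\tfrac i2d_j\ln N+{\rm const}_j+o(1),\qquad j=0,\dots,k-1.$$
For large $N$ these are all distinct, which proves (2). ∎

Fix $\beta_0>0$ such that the numbers
$$\beta_j:=\pi j/k+\beta_0$$
satisfy $\beta_j>\operatorname{Re}\lambda_j$ and are not real parts of points of $\Lambda$. Normalize the modes by $\gamma(e^{\lambda_jx}f_j)=e^{\lambda_jx}$. Let $\psi_j$ be the real part of this mode if $\operatorname{Im}\lambda_j\ge0$, and its imaginary part otherwise.

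### 3.7. The mode converter

Fix $n$ such that $\{\lambda_1,\dots,\lambda_n\}$ is closed under conjugation. There are arbitrarily large such $n$. Fix $\omega\in(\frac12,1)$ such that the $n^2$ numbers $\lambda_j-\lambda_i/\omega$, $i,j\le n$, are distinct. This excludes only finitely many $\omega$.

Below $\Sigma^+$ we place a second strip, whose modes grow to the left:
$$\Sigma^-:=\mathbb R\times(-\omega,0),\qquad\psi_i^-(z):=\psi_i(-z/\omega).$$
We shall open small gates in the common wall so that, among these modes, the $i$-th of one strip couples only to the $(n+1-i)$-th of the other. Since gates can only have positive length, we first need a way to change signs.

**Lemma 3.9.** There are a finite set $Z\subset\Sigma^+$ and distinct points $x_1,\dots,x_{2n^2}\in\mathbb R$ with the following property. Let $\psi_j^+$ be $\psi_j$ minus the function of least energy in $H_0^k(\Sigma^+)$ that agrees with $\psi_j$ on $Z$. Then every real $n\times n$ matrix is a linear combination, with strictly positive coefficients, of the matrices
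$$\mathbf C_l:=\big(\gamma\psi_i^-(x_l)\,\gamma\psi_j^+(x_l)\big)_{i,j\le n}.$$

*Proof.* Put $\mathbf C(x):=(\gamma\psi_i^-(x)\gamma\psi_j(x))_{i,j}$. Its $n^2$ entries span $n^2$ distinct exponentials, so they are linearly independent. Choose $x_1,\dots,x_{n^2}$ such that the $\mathbf C(x_l)$ form a basis. Choose $x_{n^2+l}\ne x_l$ so close to $x_l$ that $\sum_{l>n^2}\mathbf C(x_l)$ has positive coordinates in this basis. Let $Z$ consist of the points $\zeta_l:=x_l+i\eta$, $l>n^2$. We let $\eta\to0$.

By Boggio's formula [GGS10, Section 2.6], the Green's function of the clamped upper half-plane is
$$G_0(z,\zeta)=\kappa\,|z-\zeta|^{2k-2}\int_0^{4\operatorname{Im}z\operatorname{Im}\zeta/|z-\zeta|^2}\frac{t^{k-1}}{1+t}\,dt,\qquad\kappa>0 .$$
Let $G$ be the Green's function of $\Sigma^+$. Then $G_0-G$ is the reproducing kernel of the orthogonal complement of $H_0^k(\Sigma^+)$ in the energy space of the half-plane. Elements $v$ of this complement are polyharmonic in $\Sigma^+$ and have zero Dirichlet data on the axis. Boundary regularity gives $|v(\zeta_l)|\le C\eta^k|v|_a$ and $|\gamma v(x_l)|\le C|v|_a$. Consequently,
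$$G(\zeta_{l'},\zeta_l)=\delta_{ll'}\,\kappa\frac{(4\eta^2)^{k-1}}{k-1}+O(\eta^{2k}),\qquad\gamma G(\cdot,\zeta_l)(x_{l'})=\delta_{ll'}\,\kappa\frac{4^k\eta^{k-2}}k+O(\eta^k).$$

We have $\psi_j^+=\psi_j-\sum_{l>n^2}c_lG(\cdot,\zeta_l)$ and $\psi_j(\zeta_l)=\eta^k(\gamma\psi_j(x_l)+O(\eta))$. Hence
$$c_l=\frac{(k-1)\eta^{2-k}}{4^{k-1}\kappa}\big(\gamma\psi_j(x_l)+O(\eta)\big).$$
It follows that
$$\mathbf C_l\to\mathbf C(x_l)\quad(l\le n^2),\qquad\mathbf C_l\to\Big(1-\frac{4(k-1)}k\Big)\mathbf C(x_l)\quad(l>n^2).$$
The last factor is negative because $k\ge2$. So for small $\eta$, the $\mathbf C_l$ span all matrices and satisfy a linear relation with strictly positive coefficients. Adding a large multiple of this relation to any representation proves the claim. ∎

For small $t\in(0,\infty)^{2n^2}$, define the gates and the corresponding space by
$$\Gamma_t:=\bigcup_l(x_l-t_l,x_l+t_l)\times\{0\},\qquad W_t:=H_0^k(\Sigma^+\cup\Sigma^-\cup\Gamma_t;Z).$$
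Let $W_0$ be the space without gates. On these spaces, $|\cdot|_a$ is uniformly equivalent to the $H^k$-norm.

The Riesz representer in $W_t$ of a fixed functional on $H^k$ depends continuously on $t$. Indeed, nearby gate configurations are related by diffeomorphisms that fix a neighborhood of $Z$ and tend smoothly to the identity. So the spaces converge in the sense of Mosco.

Fix $\chi=\chi(x)\in C_0^\infty(\mathbb R)$ that equals $1$ near all $x_l$, and put $\ell_j^\pm(w):=a(\psi_j^\pm,\chi w)$. The *coupling matrix* $\mathbf M(t)$ has as its entries the inner products $\langle\ell_i^-,\ell_j^+\rangle$ in the dual of $(W_t,a)$. Let $\mathbf J_n:=(\delta_{i+j,n+1})_{i,j}$.

**Lemma 3.10.** There are $h,\varepsilon_1>0$ and a compact cube $\mathcal Q\subset(0,\infty)^{2n^2}$ such that every continuous $\widetilde{\mathbf M}:\mathcal Q\to\mathbb R^{n\times n}$ with $\sup_{\mathcal Q}\|\widetilde{\mathbf M}-\mathbf M\|\le\varepsilon_1$ takes the value $h^2\mathbf J_n$.

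*Proof.* *Step 1: single gates.* The traces $\partial_y^pw$, $p<k$, of a function $w\in W_t$ vanish on the axis outside the gates. The Poincaré and trace inequalities on the disc of radius $2t_l$ about $x_l$, together with scaling, give
$$\int_{x_l-t_l}^{x_l+t_l}|\partial_y^pw(x,0)|\,dx\le Ct_l^{k-p}|w|_a .\tag{3.7}$$
Let $e_l(w):=k!\int\partial_y^{k-1}w(x,0)\,dx$, where the integral runs over a fixed small interval around $x_l$. Let $\tau_l(t)$ be the squared norm of $e_l$ on $W_t$. By (3.7), and by testing with a scaled bump function,
$$ct_l^2\le\tau_l(t)\le Ct_l^2.\tag{3.8}$$

Now integrate by parts in $\ell_j^\pm(w)$. The interior terms vanish, because $\Delta^k\psi_j^+$ consists of point masses on $Z$ and $w|_Z=0$. What remains are integrals over the gates of $\partial_y^pw$, $p<k$, against smooth functions. For $p=k-1$ this function is $\mp k!\,\gamma\psi_j^\pm$. So (3.7) gives, in the dual norm of $W_t$,
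$$\ell_j^\pm=\mp\sum_l\gamma\psi_j^\pm(x_l)\,e_l+O(|t|^2).$$

*Step 2: different gates decouple.* Let $v_l\in W_t$ represent $e_l/t_l$. These functions are bounded in $H^k$ and orthogonal to $W_0$. Any weak limit as $t\to0$ has vanishing traces on the whole axis. It therefore lies in $W_0$ and is zero. By Rellich's theorem, $v_l\to0$ in $H^{k-1}_{\rm loc}$.

For $l\ne l'$, let $\theta\in C_0^\infty(\mathbb R)$ equal $1$ near $x_l$ and $0$ near $x_{l'}$. Then Leibniz' rule yields
$$a(v_l,v_{l'})=a(v_l,\theta v_{l'})=a(\theta v_l,v_{l'})+o(1)=o(1).$$
With $\mathcal A\tau:=-\sum_l\tau_l\mathbf C_l$, we conclude that
$$\mathbf M(t)=\mathcal A\tau(t)+o(|t|^2).\tag{3.9}$$

*Step 3: tuning the gates.* By Lemma 3.9, $\mathcal A$ has a linear right inverse $\mathcal A^+$, and $\mathcal A\tau^0=\mathbf J_n$ for a strictly positive vector $\tau^0$. Let $\mathcal Q:=[\alpha h,h/\alpha]^{2n^2}$. By (3.8), we can fix $\alpha$ independently of $h$ so that $\tau_l\le h^2\tau_l^0/2$ on the face $t_l=\alpha h$, and $\tau_l\ge2h^2\tau_l^0$ on the opposite face. Consider the continuous map
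$$\mathcal G(t):=\tau(t)-h^2\tau^0+\mathcal A^+\big(\widetilde{\mathbf M}(t)-\mathcal A\tau(t)\big).$$
By (3.9), we can choose first $h$ and then $\varepsilon_1$ so small that the last term has norm at most $\frac14h^2\min_l\tau_l^0$ on $\mathcal Q$. Then $\mathcal G_l$ has opposite signs on these two faces. By the Poincaré–Miranda theorem, $\mathcal G$ has a zero. Since $\mathcal A\mathcal G=\widetilde{\mathbf M}-h^2\mathbf J_n$, the lemma follows. ∎

To fit the strips into a condenser, we must truncate and bend them. Bending replaces $a$ by a real symmetric form
$$b(u,v)=a(u,v)+\sum_{|\alpha|,|\alpha'|\le k}\int b_{\alpha\alpha'}D^\alpha u\,D^{\alpha'}v,\qquad\|b_{\alpha\alpha'}\|_{L^\infty}\le\varepsilon_0.\tag{3.10}$$

**Theorem 3.11.** There are $c,\varepsilon_0,L_0>0$, depending on $k,n,\omega$, with the following property. Let $b$ satisfy (3.10), let $L^\pm\ge L_0$, and put
$$\Omega^+:=(-L_0,L^+)\times(0,1),\qquad\Omega^-:=(-L^-,L_0)\times(-\omega,0),\qquad L:=\max\{L^+,L^-\}/\omega .$$
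Then there is $t\in\mathcal Q$ such that $\widetilde W_t:=H_0^k(\Omega^+\cup\Omega^-\cup\Gamma_t;Z)$, with inner product $b$, satisfies
$$\cos_n\big(\widetilde W_t[\{x\le1-L^-\}],\ \widetilde W_t[\{x\ge L^+-1\}]\big)\ge c\,\exp\Big(-\Big(\frac{\pi(n+1)}k+2\beta_0\Big)L\Big).$$

*Proof.* All limits refer to $\varepsilon_0\to0$ and $L_0\to\infty$, and they are uniform in $b$ and $L^\pm$.

*Step 1: perturbed modes.* We construct $u_j^+\in H_0^k(\Omega^+;Z)$, $j\le n$, with these properties:

- (a) $b(u_j^+,w)=0$ for all $w\in H_0^k(\Omega^+;Z)$ that vanish for $x\ge L^+-1$;
- (b) $\|u_j^+\|_{H^k}\le Ce^{\beta_jL}$;
- (c) $u_j^+\to\psi_j^+$ in $H^k$ on bounded sets.

Let $\vartheta(x)$ be smooth, equal to $0$ for $x\le0$ and to $1$ for $x\ge1$. Then $\vartheta\psi_j\in e^{\beta_jx}H_0^k(\Sigma^+)$, and $g_j:=(-\Delta)^k(\vartheta\psi_j)\in H^{-k}(\Sigma^+)$ is supported in $\{0\le x\le1\}$. By (3.5) and a Neumann series, there is $v_j\in e^{\beta_jx}H_0^k(\Sigma^+)$ with $b(v_j,\cdot)=g_j$. Moreover, $v_j\to\vartheta\psi_j$ in this weighted space.

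Multiply $v_j$ by a cut-off function that has uniformly bounded derivatives, equals $1$ on $[1-L_0,L^+-1]$, and is supported in $(-L_0,L^+)$. Call the result $\tilde v_j$. On $H_0^k(\Omega^+)$ we have
$$b(\tilde v_j,\cdot)=g_j+g'+g''.$$
Here $g'$ comes from the left end and has norm $O(e^{-\beta_jL_0})$, while $g''$ only involves the region $x\ge L^+-1$.

Let $d_j\in H_0^k(\Omega^+)$ agree with $v_j$ on $Z$ and satisfy $b(d_j,\cdot)=g_j+g'$ on $H_0^k(\Omega^+;Z)$. The limiting problem on $\Sigma^+$ has the solution $\vartheta\psi_j-\psi_j^+\in H_0^k(\Sigma^+)$. By Strang's lemma, $d_j$ converges to it in $H^k$. Hence $u_j^+:=\tilde v_j-d_j$ has the properties (a)–(c).

The same construction in the coordinate $-z/\omega$, without $Z$, gives $u_i^-\in H_0^k(\Omega^-)$ with the corresponding properties.

*Step 2: opening the gates.* Let $w_j^\pm\in\widetilde W_t$ be the $b$-Riesz representer of $w\mapsto b(u_j^\pm,\chi w)$. Put
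$$U_j^\pm:=u_j^\pm-w_j^\pm,\qquad\widetilde{\mathbf M}(t):=\big(b(w_i^-,w_j^+)\big)_{i,j}.$$
For $w\in\widetilde W_t$ we have $b(U_j^\pm,w)=b(u_j^\pm,(1-\chi)w)$, and $(1-\chi)w\in H_0^k(\Omega^+;Z)\oplus H_0^k(\Omega^-)$. So (a) shows that $U_i^-$ and $U_j^+$ lie in the two subspaces of the theorem.

Since $\Omega^+$ and $\Omega^-$ are disjoint, $b(u_i^-,u_j^+)=0$ and $b(w_i^-,u_j^+)=b(u_i^-,\chi u_j^+)=0$. Likewise $b(u_i^-,w_j^+)=0$. Therefore
$$b(U_i^-,U_j^+)=\widetilde{\mathbf M}(t)_{ij}.$$

The map $\widetilde{\mathbf M}$ is continuous, for the same reason as $\mathbf M$. By (c), the functionals $b(u_j^\pm,\chi\,\cdot)$ converge in norm to $\ell_j^\pm$. The representers of $\ell_j^\pm$ in $W_t$, $t\in\mathcal Q$, form a compact subset of $H^k$. Cutting them off in $x$ thus approximates them uniformly by elements of $\widetilde W_t$. By Strang's lemma, $\widetilde{\mathbf M}\to\mathbf M$ uniformly on $\mathcal Q$.

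Fix $\varepsilon_0$ and $L_0$ so that Lemma 3.10 applies, and choose $t$ with $\widetilde{\mathbf M}(t)=h^2\mathbf J_n$.

*Step 3: the angle.* For $\xi\in\mathbb R^n$, let
$$U:=\sum_i\xi_ie^{-\beta_iL}U_i^-,\qquad U':=\sum_j\xi_{n+1-j}e^{-\beta_jL}U_j^+ .$$
By (b) and the boundedness of the $w_j^\pm$, both have norm at most $C|\xi|$. The sum $\beta_i+\beta_{n+1-i}=\pi(n+1)/k+2\beta_0$ does not depend on $i$. Hence
$$b(U,U')=h^2e^{-(\pi(n+1)/k+2\beta_0)L}|\xi|^2,$$
which proves the theorem. ∎

### 3.8. Putting everything together

*Proof of Theorem 2.4.* Choose $T'\in(0,T)$ with $T'>4k\sigma$. By Lemma 3.1(1) and $\rho_i\le1$, we may assume that $X\supseteq\Xi$. Put $Y:=\Xi\cup(X\setminus(M_-\cup M_+))$. Monotonicity and Lemmas 3.1(2) and 3.2 give
$$\rho_i(X)\le\cos_i(V_Y[K_-],V_Y[K_+])=\lim_{j\to\infty}\rho_i(Y\cup I_j\cup J_j;I_j,J_j).$$
Here $I_j\subset K_-\setminus\Xi$ and $J_j\subset K_+\setminus\Xi$ are increasing finite sets with dense union. The first claim of Lemma 3.5 finishes the proof. ∎

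*Proof of Theorem 2.5.* If $X\subseteq E\cup F$, the preceding reduction leads to $Y=\Xi$. The second claim of Lemma 3.5 and Lemma 3.6 then give the limit for $\rho_r^{\rm empty}$. Theorem 2.4 gives the upper bound for $\rho_r^{\rm all}$. It remains to prove the lower bound with dyadic point sets.

Let $\delta>0$ be small and take $(E_1,F_1)$ from (F2). We use logarithmic coordinates on a slightly smaller closed annulus and omit a narrow sector around the image of $\infty$. This gives a rectangle
$$\mathcal R=[-T_2/2,T_2/2]\times[0,2\pi-\delta],\qquad T_2<T+\delta,$$
and an injective holomorphic map $\Psi$ from a neighborhood of $\mathcal R$ into $\mathbb C$. It sends the left side of $\mathcal R$ into $\operatorname{int}E$ and the right side into $\operatorname{int}F$.

For large $\mu$, put $\Psi_\mu:=\Psi(\cdot/\mu)$ and transplant functions to $\mu\mathcal R$ by $u\mapsto|\Psi_\mu'|^{1-k}u\circ\Psi_\mu$. The integrand of $a$ is rotation invariant, and all derivatives of $\log\Psi_\mu'$ are $O(1/\mu)$. So $a$ turns into a form $b$ with coefficients $b_{\alpha\alpha'}=O(1/\mu)$. We extend them by zero outside $\mu\mathcal R$. For large $\mu$, (3.10) holds.

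Let $q:=\lceil1/\delta\rceil$. Consider the integers $1\le l\le\mu(2\pi-\delta)-1$ whose remainder $\bar l$ modulo $q$ is not zero. For each of them, apply Theorem 3.11 with the origin moved to $(-2L_0\bar l,\,l)$ and with
$$L^\pm:=\mu T_2/2\pm2L_0\bar l .$$
The two arms then end on the vertical sides of $\mu\mathcal R$.

The resulting open sets are disjoint. Indeed, the lane $\{l<y<l+1\}$ can only contain the upper arm of converter $l$ and the lower arm of converter $l+1$. If both are present, they lie on opposite sides of $x=-2L_0\bar l-L_0$. We discard the at most $m$ converters whose image meets $\Xi$. At least $(1-\delta)(2\pi-\delta)\mu-C$ converters remain.

Let $\Omega$ be the image of their union under $\Psi_\mu$, and let $Z'$ be the image of all their sets $Z$. Then $W:=H_0^k(\Omega;Z')$ is the orthogonal sum of the transplanted spaces $\widetilde W_t$. For large $\mu$, the left and right end pieces of unit length are mapped into $E$ and $F$. Hence
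$$\cos_r(W[E],W[F])\ge c\,\exp\Big(-\Big(\frac{\pi(n+1)}k+2\beta_0\Big)\frac{\mu T_2}{2\omega}\Big)\qquad\text{for }r\le n\big((1-\delta)(2\pi-\delta)\mu-C\big),$$
with $c$ and $C$ independent of $\mu$. Given a large $r$, take the least $\mu$ allowed by this condition. Lemma 3.7 yields
$$\liminf_{r\to\infty}\frac1r\ln\sup_{X\text{ dyadic}}\rho_r(X)\ \ge\ -\frac{\pi(n+1)/k+2\beta_0}{n}\cdot\frac{T+\delta}{2\omega(1-\delta)(2\pi-\delta)} .$$
Let $\omega\to1$, then $n\to\infty$, and then $\delta\to0$. The right-hand side tends to $-T/(4k)$. ∎

*Proof of Corollary 2.6.* A similarity multiplies $\mathbf S$ by a positive constant and leaves the numbers $\rho_r$ unchanged. On each admissible block, use the matrix from (2.2). Since $|u_f|_a^2\le\|\mathbf S\|_2\|f\|_2^2$, Theorem 2.4 bounds its spectral error by $Ce^{-\sigma r}\|\mathbf S\|_2$. Keep the other blocks exact. ∎

## 4. Examples

We evaluate the rates for thin-plate splines, $k=2$.

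**Two discs.** Two unit discs whose centers have distance $D>2$ have modulus $T=2\operatorname{arcosh}(D/2)$. For $D=4$ this is $T\approx2.634$. Asymptotically, each further decimal digit in (2.2) costs $4\ln(10)/T\approx3.5$ additional ranks if all points lie in the discs. For arbitrary point sets it costs $8\ln(10)/T\approx7.0$.

**Quadtrees.** Suppose that the admissible blocks are pairs of non-adjacent squares of equal size with adjacent parents. Up to similarity there are finitely many such pairs. Passing to the circumscribed discs gives $T\ge2\ln(1+\sqrt2)>1.76$. So Corollary 2.6 holds with $\sigma=0.22$ for every unisolvent point set.

The sharpness in Theorem 2.5 concerns the error measure (2.2); we do not claim it for the spectral norm bound of Corollary 2.6. The extremal point sets are finely tuned, and the proof gives no bound on their size.
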